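\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Csisz\'ar Confidence Sets for the Variance Lose One Sample,\\ up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of a rating distribution measures how much raters disagree.
Nowak and T\'anczos built confidence sets for the mean rating from
Csisz\'ar's inequality, and asked whether their method extends to
functionals such as the variance. The obstacle is that the distributions of
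small variance do not form a convex set. We determine the cost of this
extension up to a universal constant. For $n\ge2$ i.i.d.\ ratings on $k$ stars
and any radius $0<z\le\log k$, the worst-case probability that the
Csisz\'ar set for the variance misses the true distribution lies between
$\frac12e^{-(n-1)z}$ and a constant times $e^{-(n-1)z}$. For the mean it is
at most $2e^{-nz}$. The upper bound follows from an inequality valid for
i.i.d.\ samples from every distribution on the real line: the empirical
standard deviation is at most $s$ with probability at most
$C_0e^{-(n-1)I(s)}$, where $I$ is the exact large deviation rate. The
constant $C_0$ is universal but not computed, and it may be replaced by
$\sqrt{en}$. No universal constant exists for the total variance of
two-dimensional data.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two products with the same average rating can be very different. One may
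receive three stars from everybody, while the other receives only ones and
fives. Telling them apart is a question about the variance, and it often
has to be answered from few ratings.

Nowak and T\'anczos \cite{NT} proposed a geometric method for inference on
ratings. Given a functional, they take its level set through the empirical
distribution, and keep every distribution that is within Kullback-Leibler
(KL) divergence $z$ of this level set. We call the result the
\emph{Csisz\'ar set}. For a linear functional, Csisz\'ar's inequality
\cite{Csiszar} shows that it misses the truth with probability at most
$2e^{-nz}$. The factor $2$ depends on neither the sample size $n$ nor the
number of stars $k$, and this is the advantage of the method over Sanov's
inequality. In their conclusion they suggest extending the method to the
variance and to higher moments.

This paper finds how far the guarantee extends to the variance. A short
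example shows that it cannot be kept as it is, because one sample is lost
from the exponent. Our main work is to prove that, apart from a universal
constant factor, nothing else is lost. For Gaussian data the sample
variance has $n-1$ degrees of freedom, and our result can be read as a
version of this fact for the lower tail under an arbitrary distribution.

\subsection{Motivating Examples}

Suppose that ratings are uniform on five equally spaced values in $[0,1]$,
so that the variance is $1/8$. The empirical variance vanishes with
probability $5^{-(n-1)}$. Every distribution of variance zero is at
divergence $\log5$ from the truth, so a bound of Csisz\'ar's form would give
$5^{-n}$. It would be wrong by a factor of $5$, and by a factor of $k$ on $k$
stars.

The available valid bounds err in the other direction. The inequality of
Maurer and Pontil \cite{MP} gives $e^{-(n-1)/16}$, whose exponent is about
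$26$ times too small. Sanov-type bounds have the correct exponent but a
prefactor that grows with $n$. At $n=10$ they multiply $5^{-n}$ by $1001$
(method of types) or by about $87$ (the bound of \cite{GR}). The explicit
form of our bound multiplies it by about $26$, and our main theorem shows
that the multiplier can be kept bounded as $n$ grows.

\subsection{Related Work}

Finite-sample bounds with the exact exponent for non-convex sets usually go
through the tail of $\KL(\hat P_n,P)$, where $\hat P_n$ is the empirical
distribution. For fixed $k$ the prefactor of Mardia et al.\ \cite{Mardia} has
order $n^{(k-2)/2}$. Agrawal \cite{Agrawal} obtains the prefactor
$(enz/(k-1))^{k-1}$ when $nz>k-1$, and Guo and Richardson \cite{GR} refine
it. All of these are unbounded in $nz$ and in $k$. Balsubramani
\cite{Balsubramani} develops an exact identity of \cite{Csiszar} for general
sets, which yields a prefactor-free bound when the set is convex. For the
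mean, Ming et al.\ \cite{Ming} recently removed the prefactor from the tail
bound for the profile likelihood ratio.

A second line of work treats the variance directly. Maurer and Pontil
\cite{MP} use self-bounding functions. Martinez-Taboada and Ramdas
\cite{MTR} give empirical Bernstein intervals whose first-order width
matches that of the oracle Bernstein interval. These results have small
explicit constants and allow some non-i.i.d.\ data. They require
boundedness, and they are not designed to attain the large deviation rate.

Exact asymptotics for a fixed distribution as $n\to\infty$ go back to
Bahadur and Rao \cite{BR}; see \cite{AB} for smooth multidimensional
domains. They are not uniform over distributions, which is what a
confidence set needs. We know of no earlier bound for the lower tail of the
variance that has both the exact rate and a universal constant.

Several ideas in our proof are classical. That a smooth one-parameter union
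of half-spaces should have a prefactor of constant order is suggested by
Hotelling's tube formula \cite{Hotelling}. Linearizing the squared mean by
a Gaussian integral, and the stability condition behind
Proposition~\ref{prop:penalty}, are familiar from the Curie--Weiss model
\cite{EN}. We also use an elementary inequality of Delyon \cite{Delyon} and
Esseen's bound on concentration functions \cite{Esseen}.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:results}
contains the matching bounds and the example in higher dimensions.
Section~\ref{sec:computation} explains how to evaluate the rate, and
Section~\ref{sec:conclusion} lists what remains open. The longest proof and
a routine approximation are in the appendices.

\section{Problem setup}\label{sec:setup}

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d.\ from a distribution $P$ on $\R$,
with empirical distribution $\hat P_n$. We write $\mu(Q)$, $\Var(Q)$ and
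$\sigma(Q)$ for the mean, variance and standard deviation of $Q$. Thus
$\bar X=\mu(\hat P_n)$, and $\hat\sigma=\sigma(\hat P_n)$ is computed with
divisor $n$. The rate of the lower tail is
\[
I(s)=\inf\{\KL(Q,P):\ \sigma(Q)\le s\},\qquad s\ge0 .
\]

In a $k$-star system all distributions live on $k\ge2$ fixed and distinct
values, which need not be equally spaced. We allow zero probabilities. The
Csisz\'ar set of \cite{NT} for the variance, and its worst-case error, are
\begin{align*}
\C(\hat P_n,z)&=\{Q:\ \KL(Q',Q)<z\text{ for some $Q'$ with }\Var(Q')=\Var(\hat P_n)\},\\
\err(n,z)&=\sup_P\ \Pr\big(P\notin\C(\hat P_n,z)\big).
\end{align*}
As in \cite{NT}, one obtains an interval by intersecting this set with
another confidence set and taking the extreme variances. Our lower bound
concerns the set itself, which is the object of Proposition~1 in \cite{NT}.

\subsection{Contributions}

The analysis of linear functionals rests on the following result.

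\begin{theorem}[Csisz\'ar \cite{Csiszar}]\label{thm:csiszar}
On a finite alphabet, every convex set $E$ of distributions satisfies
$\Pr(\hat P_n\in E)\le\exp(-n\inf_{Q\in E}\KL(Q,P))$.
\end{theorem}

The variance is concave in $Q$, so this theorem handles its upper tail. We
supply the lower tail, together with examples showing that the bound has
the right order. The resulting radius for confidence $1-\delta$ is
\[
\frac{\log(1/\delta)+O(1)}{n-1},\qquad\text{compared with}\qquad
\frac{\log(2/\delta)}{n}\quad\text{for the mean,}
\]
where the $O(1)$ term is a universal constant. The change from $n$ to $n-1$
matters in small samples. When $n\ge\log(1/\delta)$ it can be absorbed into
the constant, and the point is then that no term in $k$, $\log n$ or
$\log\log(1/\delta)$ is needed.

\section{Results}\label{sec:results}

We first state the tail inequality and deduce the order of $\err(n,z)$.
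Sections~\ref{sec:explicit} and~\ref{sec:constant} prove the inequality.
Section~\ref{sec:aspects} shows that it is special to one dimension.

\subsection{The error of the Csisz\'ar set}

\begin{theorem}\label{thm:tail}
There is a universal constant $C_0$ such that for every distribution $P$ on
$\R$, every $n\ge2$ and every $s\ge0$,
\[
\Pr(\hat\sigma\le s)\le\min\{C_0,\sqrt{en}\}\;e^{-(n-1)I(s)} .
\]
\end{theorem}

\begin{theorem}\label{thm:sets}
In every $k$-star system, for all $n\ge2$ and $0<z\le\log k$,
\[
\tfrac12\,e^{-(n-1)z}\ \le\ \err(n,z)\ \le\
\big(1+\min\{C_0,\sqrt{en}\}\big)\,e^{-(n-1)z}.
\]
For $z>\log k$ we have $\err(n,z)\le e^{-nz}$.
\end{theorem}

\begin{proof}
For the lower bound, give mass $e^{-z}$ to each of $\lfloor e^z\rfloor$
stars. If any mass remains, it is less than $e^{-z}$ and there is a further
star to put it on. Every point mass is then at divergence at least $z$ from
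$P$. Hence $P\notin\C(\hat P_n,z)$ whenever all ratings agree, which has
probability at least $\lfloor e^z\rfloor e^{-nz}\ge\frac12e^{-(n-1)z}$.

For the upper bound, the variances of the distributions in the convex set
$\{Q:\KL(Q,P)<z\}$ form an interval. An error occurs exactly when
$\hat\sigma^2$ is outside this interval. The distributions whose variance is
above the interval form a convex set, which has probability at most
$e^{-nz}$ by Theorem~\ref{thm:csiszar}. If $\hat\sigma^2$ can fall below the
interval, let $s^2$ be the largest of its finitely many values there. Then
$I(s)\ge z$, and Theorem~\ref{thm:tail} bounds $\Pr(\hat\sigma\le s)$. The
point mass at the likeliest star shows that $I(s)\le\log k$, so this second
kind of error is impossible when $z>\log k$.
\end{proof}

Thus the radius $\log((1+C_0)/\delta)/(n-1)$ always gives confidence
$1-\delta$, while no radius below
$\min\{\log k,\ \log(1/(2\delta))/(n-1)\}$ does. Equivalently, the best
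prefactor in front of $e^{-nz}$ that works for all $n$ and $z$ has order $k$.

\subsection{An explicit bound}\label{sec:explicit}

Call a nonzero finite measure $\nu$ with finite support in $\R$
\emph{admissible} if
\[
\KL(Q,\nu):=\sum_x Q(x)\log\frac{Q(x)}{\nu(x)}\ \ge\ 0
\quad\text{for every distribution $Q$ with }\Var(Q)\le1 .
\]
For $J\subset\R$ let $E_J\subset\R^n$ be the set of samples with
$\hat\sigma\le1$ and $\bar X\in J$. We will prove that
\begin{equation}\label{eq:goal}
\nu^n(E_\R)\le\min\{C_0,\sqrt{en}\}\,\nu(\R)\qquad\text{for every admissible }\nu .
\end{equation}
For finitely supported $P$ and $s>0$ this is Theorem~\ref{thm:tail}: rescale
so that $s=1$ and take $\nu=e^{I(1)}P$. Appendix~\ref{app:general} deduces
the remaining cases.

The first step is to replace the constraint $\Var(Q)\le1$ by a penalty
whose coefficient does not depend on $\nu$. The function $\varphi$ below will
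later be used to localize the mean.

\begin{proposition}\label{prop:penalty}
Let $\kappa\ge0$, and let $\varphi$ be convex with a $2\kappa$-Lipschitz
derivative. Let $Q$ minimize
\[
\Phi(Q)=\KL(Q,\nu)+\varphi(\mu(Q))+(\tfrac12+\kappa)(\Var(Q)-1)_+
\]
over distributions on the support of $\nu$, and put $g=\Phi(Q)$ and
$\mu=\mu(Q)$. Then $\Var(Q)\le1$, and on the support of $\nu$
\begin{equation}\label{eq:form}
\frac{\nu(x)}{Q(x)}=\exp\Big(-g+\lambda\big((x-\mu)^2-1\big)+\varphi(\mu)+\varphi'(\mu)(x-\mu)\Big)
\end{equation}
for some $\lambda\in[0,\frac12+\kappa]$, with $\lambda=0$ unless $\Var(Q)=1$.
\end{proposition}

\begin{proof}
Suppose that $V=\Var(Q)>1$, and set $Q_t(x)=(1+t(x-\mu))Q(x)$ for small
$|t|$. Its mean is $\mu+tV$ and its variance is $V+t\,\E_Q(X-\mu)^3-t^2V^2$.
The second derivative of $\KL(Q_t,\nu)$ at $t=0$ is $V$. Therefore
\[
\Phi(Q_t)+\Phi(Q_{-t})-2\Phi(Q)\le t^2\big(V+2\kappa V^2-(1+2\kappa)V^2\big)+O(t^3).
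\]
The coefficient of $t^2$ is $V-V^2<0$, which contradicts minimality.

Now replace $\Var(Q')$ in $\Phi(Q')$ by $\E_{Q'}(X-\mu)^2$. This gives a
convex function that dominates $\Phi$ and agrees with it at $Q$, so $Q$
minimizes it too. The minimizer has full support, since $q\log q$ has slope
$-\infty$ at zero. The first-order condition says that
$\log(Q(x)/\nu(x))+\varphi'(\mu)x+\lambda(x-\mu)^2$ is constant in $x$, where
$\lambda$ is a subgradient of $(\frac12+\kappa)(\cdot)_+$ at $\Var(Q)-1$.
Averaging under $Q$ identifies the constant.
\end{proof}

From now on $\nu$ is admissible. Taking $\kappa=0$ and $\varphi=0$ gives
\begin{equation}\label{eq:penalty}
\KL(Q,\nu)\ge-\tfrac12(\Var(Q)-1)_+\qquad\text{for every }Q .
\end{equation}
Define
\[
T_m(x)=(x-m)^2-1,\qquad U_m=\sum_{i=1}^nT_m(X_i),\qquad
M(m,\lambda)=\int e^{-\lambda T_m}\,d\nu ,
\]
and let $Q_{m,\lambda}$ be the distribution $e^{-\lambda T_m}\nu/M(m,\lambda)$.
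On $E_\R$ we have
\begin{equation}\label{eq:U}
U_m=n(\hat\sigma^2-1)+n(\bar X-m)^2\le n(\bar X-m)^2 .
\end{equation}

\begin{proposition}\label{prop:explicit}
For admissible $\nu$ we have $\min_{0\le\lambda\le1/2}M(m,\lambda)\le1$ for
every $m\in\R$. Moreover, $\nu^n(E_\R)\le\sqrt{en}\,\nu(\R)$.
\end{proposition}

\begin{proof}
Let $\lambda_m$ be the smallest minimizer, and let $u$ be the mean of $T_m$
under $Q_{m,\lambda_m}$. The derivative of $\log M(m,\cdot)$ at $\lambda_m$
is $-u$. So $\lambda_m=\frac12$ if $u>0$, and $\lambda_m=0$ if $u<0$. Hence
\[
-\log M(m,\lambda_m)=\KL(Q_{m,\lambda_m},\nu)+\tfrac12u_+ ,
\]
which is nonnegative by \eqref{eq:penalty}, because
$\Var(Q_{m,\lambda_m})-1\le u$.

By \eqref{eq:U}, on $E_\R$ we have
$\int e^{-\lambda_mU_m}dm\ge\int e^{-n(\bar X-m)^2/2}dm=\sqrt{2\pi/n}$.
Integrate this against $\nu^n$ and use
$M(m,\lambda_m)^n\le M(m,\lambda_m)\le M(m,\frac12)$:
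\[
\sqrt{2\pi/n}\;\nu^n(E_\R)\le\int M(m,\tfrac12)\,dm=\sqrt{2\pi e}\;\nu(\R).\qedhere
\]
\end{proof}

\subsection{Removing the dependence on the sample size}\label{sec:constant}

The factor $\sqrt n$ counts the windows of width $n^{-1/2}$ in which the
sample mean can fall. Within one window the variance constraint is
essentially linear. A Chernoff bound typically overstates the probability of
a half-space by a factor of order $\sqrt n$, so the two factors should
cancel. The difficulty is that this gain is not uniform. It disappears when
the tilt $\lambda$ is small, and also when the tilted distribution is close
to a fair coin. Appendix~\ref{app:local} treats these cases separately and
proves the following.

\begin{proposition}\label{prop:local}
There are universal constants $h\in(0,1)$, $n_0$ and $K\ge1$ such that
$\nu^n(E_J)\le K$ for every admissible $\nu$, every $n\ge n_0$ and every
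closed interval $J$ of length $h$.
\end{proposition}

\begin{proof}[Proof of \eqref{eq:goal}]
By Proposition~\ref{prop:explicit} it remains to find a constant that works
for $n\ge n_0$. For $j\in\mathbb Z$ put $J_j=[jh,(j+1)h]$ and
$B_j=e^{h^2}M(jh,1)$. On $E_{J_j}$ we have $U_{jh}\le nh^2$, so
$\nu^n(E_{J_j})\le B_j^n$. Thus $\nu^n(E_{J_j})\le\min\{K,B_j^n\}\le KB_j$.
Finally,
\[
\sum_jB_j=e^{1+h^2}\int\sum_je^{-(x-jh)^2}d\nu(x)\le e^2\Big(1+\frac{\sqrt\pi}{h}\Big)\nu(\R).\qedhere
\]
\end{proof}

\subsubsection{Asymptotic performance}

The exponent in Theorem~\ref{thm:tail} is exact for each individual
distribution.

\begin{proposition}
For every $P$ on $\R$ and every $s>0$,
$\lim_n\frac1n\log\Pr(\hat\sigma\le s)=-I(s)$.
\end{proposition}

\begin{proof}
Take $Q$ with $\sigma(Q)\le s$, and put $Y=(X-\mu(Q))^2$. The event
$\bar Y\le s^2$ implies $\hat\sigma\le s$. By Cram\'er's theorem for closed
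half-lines \cite[Corollary 2.2.19]{DZ},
$\frac1n\log\Pr(\bar Y\le s^2)\to-\inf_{y\le s^2}\Lambda^*(y)$, where
$\Lambda^*(y)=\sup_t\{ty-\log\E_Pe^{tY}\}$. Jensen's inequality gives
$\Lambda^*(\E_QY)\le\KL(Q,P)$. Optimizing over $Q$ gives the lower bound, and
Theorem~\ref{thm:tail} gives the upper bound.
\end{proof}

\subsection{Ratings with several aspects}\label{sec:aspects}

Suppose that each rater scores $d$ aspects on a continuous scale. Define
$\sigma(Q)^2$ as the sum of the $d$ variances, and define $\hat\sigma$ and
$I$ accordingly.

\begin{proposition}\label{prop:cube}
Let $P$ be uniform on $[0,1]^d$, let $n\ge2$, and let
$0<s^2\le1/(64\log(4dn))$. Then
\[
\Pr(\hat\sigma\le s)\ge\frac{n^{(d-1)/2}}{5\cdot2^d\sqrt d}\;e^{-(n-1)I(s)} .
\]
\end{proposition}

\begin{proof}
Here $\KL(Q,P)$ is minus the differential entropy of $Q$. The Gaussian
maximum entropy bound gives $e^{-I(s)}\le B:=(2\pi es^2/d)^{d/2}$.

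Write a sample as $(t+y_1,\dots,t+y_n)$ with $t\in\R^d$ and $\sum_iy_i=0$.
Then $y$ lies in a subspace of dimension $N=d(n-1)$, Lebesgue measure is
$n^{d/2}\,dt\,dy$, and $\hat\sigma\le s$ means $\|y\|_2\le s\sqrt n$. By
Stirling's formula this ball has volume
\[
\frac{(\pi ns^2)^{N/2}}{\Gamma(N/2+1)}\ge\frac{(2\pi ens^2/N)^{N/2}}{2.1\sqrt N}\ge\frac{B^{n-1}}{2.1\sqrt{dn}} .
\]
A cap at distance $u\le1$ from the center of a unit ball fits in a ball of
radius $\sqrt{1-u^2}$, so its relative volume is at most $e^{-Nu^2/2}$. The
fraction of our ball with $\|y\|_\infty>\frac14$ is therefore at most
$2dn\,e^{-N/(32ns^2)}\le\frac12$. For all other $y$, and all
$t\in[\frac14,\frac34]^d$, the sample lies in the cube. Multiplying the
volumes proves the claim.
\end{proof}

For $d=1$ this matches Theorem~\ref{thm:tail} up to a constant, so the lost
sample is not an effect of ties. For $d\ge2$ the analogue of
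Theorem~\ref{thm:tail} with a constant prefactor is false. It stays false if
$n-1$ is replaced by $n-c$ for any fixed $c$. Indeed, conditioning on a cube
of side $s/\sqrt d$ shows that $e^{I(s)}\le(\sqrt d/s)^d$, and for the largest
allowed $s$ this is only a power of $\log n$.

\section{Computational Methods}\label{sec:computation}

To test a candidate $P$ on $k$ stars, one computes its divergence from the
set $\{Q:\Var(Q)\ge\hat\sigma^2\}$ if $\hat\sigma\ge\sigma(P)$, and computes
$I(\hat\sigma)$ otherwise. The candidate is kept if the result is below $z$.
The upper bounds of Theorem~\ref{thm:sets} hold for this test, with the same
proof. The first computation is a convex program. The second is not, but
$I(0)=-\log\max_xP(x)$, and for $s>0$
\[
I(s)=\min_mH(m),\qquad
H(m)=\max_{0\le\lambda\le1/(2s^2)}-\log\E_P\,e^{-\lambda((X-m)^2-s^2)} .
\]
To see this, note that $H(m)\ge I(s)$ by Proposition~\ref{prop:explicit}. If
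$Q$ attains $I(s)$, then Jensen's inequality gives
$H(m)\le I(s)+(m-\mu(Q))^2/(2s^2)$.

Each $H(m)$ is a concave maximization over a bounded interval. The last
inequality also shows that a grid of spacing $2s/\sqrt n$ covering the rating
scale determines $I(s)$ to within $1/(2n)$. Since $C_0$ is not explicit, a
numerical implementation would use the radius
$\log((1+\sqrt{en})/\delta)/(n-1)$.

\section{Conclusion}\label{sec:conclusion}

The Csisz\'ar set of Nowak and T\'anczos extends to the variance at the cost
of one sample and a constant factor, and in the worst case that sample
cannot be recovered. The constant produced by our proof is very large. We
therefore do not claim narrower intervals than those of \cite{MTR} at
conventional confidence levels, and finding the best $C_0$ would be useful.
The lower bound in Theorem~\ref{thm:sets} applies unchanged to every even
central moment, but we have proved a matching upper bound only for the
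variance.

\appendix

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

Step~1 changes measure to a single tilted distribution $Q$, and Step~2
settles the case in which its tilt $\lambda$ is bounded away from $\frac12$.
Otherwise $Q$ has Gaussian tails (Step~3), and anti-concentration finishes
the proof unless $X^2$ is nearly constant under $Q$ (Step~4). In that last
case most windows for the mean are negligible (Step~5), and Steps~6 and~7
deal with the rest.

We use the following inequality of Esseen \cite{Esseen}. There is a
universal $C$ such that, for i.i.d.\ real variables $Y,Y',Y_1,\dots,Y_n$,
\begin{equation}\label{eq:esseen}
\sup_y\Pr\Big(y\le\sum_iY_i\le y+1\Big)\le\frac{C}{\sqrt{n\,\E\min\{(Y-Y')^2,1\}}} .
\end{equation}

Fix $\gamma=1/50$ and $\eta=1/500$. We choose $\epsilon$ small, then $h$
small, and then $n_0$ large; all three are universal. The letters $C$ and
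$c$, and the constants in $O(\cdot)$, are positive, universal and independent
of these three choices. A quantity is \emph{bounded} if it has an upper
bound depending only on $\epsilon$ and $h$. We must show that $\nu^n(E_J)$ is
bounded.

\paragraph{Step 1: change of measure.}
Apply Proposition~\ref{prop:penalty} with $\kappa=n^{-1/2}$ and
$\varphi(m)=\kappa\operatorname{dist}(m,J)^2$. This gives $Q$, $g$ and
$\lambda\le\frac12+\kappa\le1$. Translate the line so that $\mu(Q)=0$. By
admissibility, $g\ge\varphi(0)\ge0$.

For $\theta\in n^{-1/2}\mathbb Z$ let $A_\theta$ be the part of $E_J$ where
$\theta\le\bar X<\theta+n^{-1/2}$. We consider only those $\theta$ whose
window meets $J$, and there are at most $\sqrt n+2$ of them. By
\eqref{eq:U}, $U_\theta\le1$ on $A_\theta$.

On $A_\theta$ the empirical distribution lies in the convex set
$\{Q':\E_{Q'}T_\theta\le1/n,\ \mu(Q')\in J\}$. On this set $\Phi(Q')\ge g$
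implies $\KL(Q',\nu)\ge g-1/n$. Theorem~\ref{thm:csiszar}, applied to
$\nu/\nu(\R)$, gives $\nu^n(A_\theta)\le e^{1-ng}$. If $g\ge h^2/\sqrt n$,
then $\nu^n(E_J)\le(\sqrt n+2)e^{1-h^2\sqrt n}$, which is bounded.

We may therefore assume that $g<h^2/\sqrt n$. Then
$\operatorname{dist}(0,J)<h$, so with $b=\varphi'(0)$,
\[
J\subset[-2h,2h],\qquad|\theta|\le3h,\qquad|b|\le n^{-1/2}\le h .
\]
By convexity, $\varphi(0)+b\bar X\le\varphi(\bar X)=0$ on $E_J$. Writing
$U=U_0$, we get from \eqref{eq:form} and \eqref{eq:U} that
\begin{equation}\label{eq:change}
\nu^n(A)\le\E\big[e^{\lambda U}\1_A\big]\quad\text{for }A\subset E_J,
\qquad\text{and}\qquad U\le n\bar X^2\ \text{ on }E_J .
\end{equation}
Here and below, $\E$ and $\Pr$ without a subscript refer to i.i.d.\ sampling
from $Q$.

\paragraph{Step 2: the case $\lambda\le\frac12-\eta$.}
We use Delyon's inequality $e^{y-y^2/6}\le1+y+y^2/3$. It holds because
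$\log(1+y+y^2/3)-y+y^2/6$ vanishes at zero and has derivative
$y^3/(9+9y+3y^2)$. Since $\E X=0$ and $\E X^2\le1$, it gives
$\E e^{uX-u^2X^2/6}\le e^{u^2/3}$ for all real $u$. On $E_J$ we have
$\sum_iX_i^2\le n(1+4h^2)$. Markov's inequality now yields, for $u>0$ and $h$
small,
\[
\Pr(|\bar X|\ge u,\ E_J)\le2e^{-nu^2(1/2-2h^2/3)}\le2e^{-nu^2(1-\eta)/2}.
\]
By \eqref{eq:change},
\[
\nu^n(E_J)\le\E\big[e^{\lambda n\bar X^2}\1_{E_J}\big]
\le1+\int_0^\infty2\lambda e^{\lambda y-(1-\eta)y/2}\,dy\le1+2/\eta .
\]
From now on $\lambda>\frac12-\eta$. In particular $\E X^2=1$.

\paragraph{Step 3: moments.}
Every interval of length $2$ has $\nu$-mass at most $1$. This follows from
admissibility, since the normalized restriction of $\nu$ to the interval has
variance at most $1$. By \eqref{eq:form},
$Q(x)\le e^{2-\lambda x^2+|x|}\nu(x)$. Hence
\begin{equation}\label{eq:tails}
\E e^{0.29X^2}\le\E e^{(\lambda-1/5)X^2}\le e^2\int e^{-x^2/5+|x|}\,d\nu\le C .
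\end{equation}
Put $T=X^2-1$, and define
\[
D=\E T^2,\qquad a=\E[XT]=\E X^3,\qquad R=T-aX,\qquad\psi(\theta)=\theta^2-a\theta .
\]
Then $\E R=\E[RX]=0$ and $\E R^2=D-a^2$, so $a^2\le D\le C$. Direct
calculation gives
\begin{equation}\label{eq:algebra}
T_\theta(X)=R+(a-2\theta)X+\theta^2,\qquad
\Var_Q(T_\theta(X))=D+4\psi(\theta),\qquad
\theta^2\le2|\psi(\theta)|+a^2 .
\end{equation}
H\"older's inequality gives
$\E[T^2e^{\gamma X^2/4}]\le D^{1-\gamma}(\E[T^2e^{X^2/4}])^\gamma$. Also
$R^2\le2T^2+2DX^2$, and $\E[Re^{uX}]=\E[R(e^{uX}-1-uX)]$. Using
\eqref{eq:tails} and Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:R}
\E\big[R^2e^{\gamma X^2/4}\big]\le CD^{1-\gamma},\qquad
\big|\E[Re^{uX}]\big|\le Cu^2\sqrt D\quad(|u|\le1).
\end{equation}

\paragraph{Step 4: anti-concentration in one window.}
Put $\alpha=2\lambda\theta+b$. We claim that there is a universal $c_1>0$
such that, whenever $\omega_\theta:=c_1(D+4\psi(\theta))^{1+\gamma}$ is
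positive,
\begin{equation}\label{eq:window}
\E\big[T_\theta(X)e^{\alpha X}\big]\ge-\omega_\theta/50
\quad\Longrightarrow\quad
\nu^n(A_\theta)\le C/\sqrt{n\omega_\theta}\,.
\end{equation}

Let $\lambda'\in[\frac14,\frac12]\cup\{\lambda\}$. The density of
$Q_{\theta,\lambda'}$ with respect to $Q$ is proportional to
$\exp((\lambda-\lambda')x^2+(2\lambda'\theta+b)x)$. The normalizing constant
is at most $C$ by \eqref{eq:tails}, and $\lambda-\lambda'\ge-\eta$. So the
density is at least $ce^{-2\eta x^2}$. For independent $X,X'$ put
\[
Z=(T_\theta(X)-T_\theta(X'))^2,\qquad w=e^{-2\eta(X^2+X'^2)} .
\]
Since $Z\le\min\{Z,1\}^{1/(1+\gamma)}\max\{Z,1\}$, H\"older's inequality gives
\[
2(D+4\psi(\theta))=\E Z\le
\big(\E[w\min\{Z,1\}]\big)^{\frac1{1+\gamma}}
\big(\E[w^{-1/\gamma}\max\{Z,1\}^{1+1/\gamma}]\big)^{\frac\gamma{1+\gamma}} .
\]
The last factor is at most $C$ by \eqref{eq:tails}, because
$2\eta/\gamma=0.2$. Thus, for a suitable $c_1$,
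\begin{equation}\label{eq:spread}
\E_{Q_{\theta,\lambda'}}\min\{Z,1\}\ge\omega_\theta .
\end{equation}

Taking $\lambda'=\lambda$ in \eqref{eq:spread} gives
$\E_{Q_{\theta,\lambda}}\min\{T_\theta^2,1\}\ge\omega_\theta/4$. Since
$\E e^{\alpha X}\ge1$, the hypothesis of \eqref{eq:window} gives
$\E_{Q_{\theta,\lambda}}T_\theta\ge-\omega_\theta/50$. Let
$\ell=\lambda-\frac14\in[0.24,1]$. From $e^y\ge1+y+\min\{y^2,1\}/e$ we get
\[
\frac{M(\theta,1/4)}{M(\theta,\lambda)}=\E_{Q_{\theta,\lambda}}e^{\ell T_\theta}
\ge1-\frac{\ell\omega_\theta}{50}+\frac{\ell^2\omega_\theta}{4e}\ge1 .
\]
The convex function $M(\theta,\cdot)$ is therefore nonincreasing on
$[0,\frac14]$. By Proposition~\ref{prop:explicit}, some
$\lambda'\in[\frac14,\frac12]$ has $M(\theta,\lambda')\le1$. For this
$\lambda'$,
\[
\nu^n(A_\theta)\le\E_{Q_{\theta,\lambda'}}\big[e^{\lambda'U_\theta}\1\{U_\theta\le1\}\big]
\le\sum_{j\ge0}e^{\lambda'(1-j)}\,Q_{\theta,\lambda'}^n(-j\le U_\theta\le1-j).
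\]
Now \eqref{eq:esseen} and \eqref{eq:spread} prove \eqref{eq:window}.

Suppose that $D\ge\epsilon$. We have $|\psi(\theta)|\le Ch$ and
$|\E[T_\theta(X)e^{\alpha X}]|\le Ch$. For $h$ small, \eqref{eq:window} thus
applies to every window, with $\omega_\theta\ge c_1(\epsilon/2)^{1+\gamma}$.
The sum over at most $\sqrt n+2$ windows is bounded.

It remains to treat $D<\epsilon$. Put
\[
\Delta=\max\{D,n^{-4/5}\}\le\epsilon,\qquad\rho=\Delta^{1+2\gamma}.
\]
Call $\theta$ \emph{outer} if $|\psi(\theta)|>\rho$, and \emph{inner} otherwise.

\paragraph{Step 5: outer windows.}
Write $\psi=\psi(\theta)$, and let $|\beta|\le\gamma/20$. Since
$|R|\le2X^2+2$, we have $|\theta X|+|\beta R|\le\gamma X^2/4+C$. Expanding
$e^{\beta R}$ to first order and using \eqref{eq:tails} and \eqref{eq:R},
\[
\E e^{\theta X+\beta R}\le1+\frac{\theta^2}2+\frac{a\theta^3}6
+C\big(\theta^4+|\beta|\theta^2\sqrt D+\beta^2D^{1-\gamma}\big).
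\]
We have $|a\theta^3|\le a^4+\theta^4$ and
$|\beta|\theta^2\sqrt D\le\theta^4+\beta^2D$. By \eqref{eq:algebra},
$\theta^4+a^4\le C(\psi^2+\Delta^2)$. So for every window, inner or outer,
\begin{equation}\label{eq:mgf}
\log\E e^{\theta X+\beta R}\le\theta^2/2+C\big(\psi^2+\Delta^2+\beta^2\Delta^{1-\gamma}\big).
\end{equation}

Let $W=\sum_iR(X_i)=U-an\bar X$. On $A_\theta$, since $\lambda\ge\beta$ and
$U\le n\bar X^2$,
\[
\lambda U-\theta n\bar X-\beta W\le
n\big(\tfrac12\bar X^2-\theta\bar X\big)+n\kappa\bar X^2-n\beta\psi(\bar X).
\]
We bound the three terms using $|\bar X-\theta|\le n^{-1/2}$ and
$(2\theta-a)^2=4\psi+a^2$:
\begin{gather*}
n\big(\tfrac12\bar X^2-\theta\bar X\big)\le\tfrac12-\tfrac12n\theta^2,\qquad
n\kappa\bar X^2\le2\sqrt n\,\theta^2+2\le n\theta^4+3,\\
n|\beta|\,|\psi(\bar X)-\psi|\le|\beta|\sqrt n\,|2\theta-a|+1\le2+n\beta^2(4|\psi|+\Delta).
\end{gather*}
Together with \eqref{eq:change} and \eqref{eq:mgf}, these give
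\[
\nu^n(A_\theta)\le\exp\Big(6-n\beta\psi+Cn\big(\psi^2+\Delta^2+\beta^2|\psi|+\beta^2\Delta^{1-\gamma}\big)\Big).
\]
For outer $\theta$ take $\beta=\operatorname{sign}(\psi)|\psi|^{4\gamma}$. This
is allowed for $h$ small, since $|\psi|\le Ch$. As
$\Delta\le|\psi|^{1/(1+2\gamma)}$ and $(1-\gamma)/(1+2\gamma)\ge1-3\gamma$,
each of the four error terms is at most $|\psi|^{1+5\gamma}$. For $h$ small
we conclude that
\[
\nu^n(A_\theta)\le\exp\big(6-\tfrac12n|\psi|^{1+4\gamma}\big)\le\exp\big(6-\tfrac12n^{1/10}\big),
\]
where we used $\frac45(1+2\gamma)(1+4\gamma)<\frac9{10}$. The sum over the
outer windows is bounded.

\paragraph{Step 6: inner windows when $D\ge n^{-4/5}$.}
Now $\Delta=D$. We have $\theta^2\le3D$ by \eqref{eq:algebra}, and
$|b|\le\kappa\le D^{5/8}$, so $|\alpha|\le C\sqrt D$. By \eqref{eq:algebra}
and \eqref{eq:R},
\begin{align*}
\E\big[T_\theta(X)e^{\alpha X}\big]
&=(a-2\theta)\alpha+\theta^2+O(D^{3/2})\\
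&=-2\lambda\psi(\theta)+(1-2\lambda)\theta^2+O(D^{9/8})\ \ge\ -CD^{1+2\gamma}.
\end{align*}
The last step uses $|\psi(\theta)|\le D^{1+2\gamma}$ and
$1-2\lambda\ge-2\kappa$. For $\epsilon$ small we also have
$\omega_\theta\ge c_1(D/2)^{1+\gamma}$, so \eqref{eq:window} applies.

The set $\{|\psi|\le\rho\}$ consists of at most two intervals, of total length
at most $3\sqrt\rho$. The inner windows therefore contribute at most
\[
\frac{C\big(3\sqrt{nD^{1+2\gamma}}+2\big)}{\sqrt{nD^{1+\gamma}}},
\]
which is bounded because $D\le1$ and $nD^{1+\gamma}\ge1$.

\paragraph{Step 7: inner windows when $D<n^{-4/5}$.}
In this case a single window can contribute a constant. We show that
different windows need essentially different values of $W$, whose law
hardly depends on the window.

Now $\Delta=n^{-4/5}$ and $\theta^2\le3n^{-4/5}$, so there are at most
$Cn^{1/10}$ inner windows. On $A_\theta$ we have
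$\kappa U\le\sqrt n\,\bar X^2\le C$, and hence $e^{\lambda U}\le1+Ce^{U/2}$.
Let $Q^\theta$ be the distribution proportional to $e^{\theta x}Q(x)$. We
have $U_\theta=U-2\theta n\bar X+n\theta^2$, and \eqref{eq:mgf} with $\beta=0$
gives $(\E e^{\theta X})^n\le Ce^{n\theta^2/2}$. The sets $A_\theta$ are
disjoint, so \eqref{eq:change} yields
\begin{equation}\label{eq:last}
\sum_{\theta\text{ inner}}\nu^n(A_\theta)\le1+C\sum_{\theta\text{ inner}}
\E_{Q^\theta}\big[e^{U_\theta/2}\1_{A_\theta}\big].
\end{equation}

Couple $X_i\sim Q$ and $X_i^\theta\sim Q^\theta$ maximally, independently for
each $i$, and put $W^\theta=\sum_iR(X_i^\theta)$. We have
$|Q^\theta(x)-Q(x)|\le C|\theta|e^{2|x|}Q(x)$. By \eqref{eq:R},
\[
\E\big(R(X_i^\theta)-R(X_i)\big)^2\le2\sum_xR(x)^2|Q^\theta(x)-Q(x)|\le C|\theta|\Delta^{1-\gamma},
\qquad|\E R(X_i^\theta)|\le C\theta^2\sqrt\Delta .
\]
Consequently
\begin{equation}\label{eq:coupling}
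\Pr(|W^\theta-W|>1)\le Cn|\theta|\Delta^{1-\gamma}+Cn^2\theta^4\Delta\le Cn^{-0.18}.
\end{equation}

Put $y=y_\theta=\sqrt n\,|\theta-a/2|$ and $V=W+na^2/4$, so that
$n\psi(\theta)=y^2-na^2/4$. By \eqref{eq:algebra}, the sample $X^\theta$ has
\[
U_\theta=W^\theta-n\psi(\theta)+n(a-2\theta)(\bar X^\theta-\theta).
\]
Suppose that this sample is in $A_\theta$ and that $|W^\theta-W|\le1$. Then
$U_\theta\le1$ and $|U_\theta-(V-y^2)|\le2y+1$. It follows that
$e^{U_\theta/2}\le e\,f_y(V)$, where
\[
f_y(v)=\1\{v\le(y+1)^2+1\}\,\min\big\{1,e^{(v-(y-1)^2)/2}\big\}.
\]
Fix $v$ and put $r=\sqrt{v_+}$. Then $f_y(v)=0$ for $y<r-2$, and
$f_y(v)\le e^{-j^2/2}$ for $y\ge r+1+j$ with $j\ge0$. Each half-open unit
interval contains $y_\theta$ for at most two values of $\theta$. Hence
$\sum_\theta f_{y_\theta}(v)\le C$ for every $v$.

The law of $V$ does not depend on $\theta$, and $e^{U_\theta/2}\le\sqrt e$ on
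$A_\theta$. By \eqref{eq:coupling}, the sum on the right of \eqref{eq:last}
is at most
\[
e\,\E\sum_\theta f_{y_\theta}(V)+Cn^{0.1}\,n^{-0.18}\le C .
\]
All cases are now covered. \qed

\section{Theorem~\ref{thm:tail} for general distributions}\label{app:general}

Let $s=0$, and let $p$ be the largest mass of an atom of $P$, with $p=0$ if
there is none. Then $e^{-I(0)}=p$ and
$\Pr(\hat\sigma=0)=\sum_xP(\{x\})^n\le p^{n-1}$. This suffices, as we may
take $C_0\ge1$.

Let $s>0$. Conditioning on a short interval shows that $I(s)$ is finite. For
a large integer $N$, restrict $P$ to $[-N,N]$ and round down to multiples of
$1/N$. Call the resulting measure $P_N$; it has finite support and mass at
most $1$. Rounding changes a standard deviation by at most $1/N$.

Every distribution $Q'$ on the support of $P_N$ is the rounding of a
distribution $Q$ with $\KL(Q,P)=\KL(Q',P_N)$: spread the mass of each grid
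point over its cell in $[-N,N]$ in proportion to $P$. So $\KL(Q',P_N)\ge I(s)$
whenever $\sigma(Q')\le s-1/N$. By \eqref{eq:penalty}, applied at scale
$s-1/N$,
\[
\KL(Q',P_N)\ge I(s)-\epsilon_N\quad\text{whenever }\sigma(Q')\le s+1/N,
\qquad\epsilon_N=\frac12\Big(\frac{(s+1/N)^2}{(s-1/N)^2}-1\Big).
\]
Thus $e^{I(s)-\epsilon_N}P_N$ is admissible at scale $s+1/N$, and
\eqref{eq:goal} gives
\[
\Pr\big(\hat\sigma\le s,\ \max_i|X_i|\le N\big)\le P_N^n(\hat\sigma\le s+1/N)
\le\min\{C_0,\sqrt{en}\}\,e^{-(n-1)(I(s)-\epsilon_N)} .
\]
Letting $N\to\infty$ completes the proof. \qed

\end{document}
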